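# Hardness of influence maximization with large robustness margins

Claude

*Autonomous unpublished manuscript*

**Abstract** We study whether the existence of a very robust solution makes influence maximization easier in the deterministic linear threshold model. A seed set has *margin* $L$ if it activates the whole network after every threshold is multiplied by $L$. We show that, for all fixed $L$ and $\varepsilon>0$, it is NP-hard to distinguish $N$-node networks in which $N^{\varepsilon}$ seeds have margin $L$ from networks in which no seed set $S$ activates more than $N^{\varepsilon}|S|$ nodes at the nominal thresholds. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm does so for $L=2^{(\log N)^{1-\delta}}$, for any fixed $\delta>0$. If 3-SAT requires time $2^{n^{\Omega(1)}}$, the same is true for $L=N^{1/(\log\log N)^4}$. The networks are undirected and have unit weights. A margin of two already prevents a node from computing the conjunction of two seeds, so the proofs use verifiers that remain sound when every conjunction fires on a $1/L$ fraction of its inputs. We also show that polynomial margins do help: one can efficiently find a set that activates every node at the nominal thresholds and is at most $1+O(N\log L/L^2)$ times as large as the smallest set with margin $L$.

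**Keywords** Influence maximization · Robust optimization · Target set selection · Hardness of approximation

**Mathematics Subject Classification** 90C17 · 68Q17 · 91D30

## 1 Introduction

In a threshold model of a social network, an actor adopts a behavior once the influence received from earlier adopters reaches a personal threshold. The Influence Maximization Problem (IMP) asks for a given number of initial adopters, or *seeds*, that lead to as many adoptions as possible. The Target Set Selection Problem (TSSP) asks for the fewest seeds that lead everyone to adopt. Thresholds and influence weights can only be estimated, so a useful seed set should keep working when they are perturbed.

Nannicini et al. [21] formalize this requirement as the robust IMP, in which an adversary raises thresholds and lowers weights. They design an exact algorithm, and they observe that the approximation guarantee available for random thresholds has no known counterpart in the deterministic and robust models. One could hope that robustness itself supplies such a guarantee. Hard instances typically depend on carefully tuned thresholds, whereas a cascade that survives a thousandfold increase of every threshold does not depend on such tuning. This paper asks the resulting question. If a small and extremely robust seed set exists, can we find a moderately larger one that works at least for the nominal data?

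**Literature review** Kempe et al. [16] show that the greedy algorithm achieves a ratio arbitrarily close to $1-1/e$ when thresholds are uniform on $[0,1]$. Mossel and Roch [20] extend this to monotone submodular activation functions. For fixed thresholds and a strict seed budget, the influence is NP-hard to approximate within $N^{1-\varepsilon}$ [16]. Schoenebeck and Tao [23] prove hardness for small departures from submodularity, and He and Kempe [14] study robustness over families of stochastic models. Nannicini et al. [21] prove that evaluating the worst case of a given seed set is NP-hard.

For the TSSP, Chen [6] excludes the ratio $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms. Charikar et al. [5] exclude $N^{1/2-\varepsilon}$ under a planted dense subgraph conjecture. The TSSP is closely related to finding a satisfying assignment of minimum weight for a monotone circuit; see [1,8,10] for approximability and [2,11,19] for parameterized results. Umans [25] uses dispersers to obtain polynomial gaps for related minimization problems, in which the circuits need not be monotone. None of these statements compares a nominal solution with an optimum for much larger thresholds. That comparison is in the spirit of the stable instances of Bilu and Linial [4].

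**Contributions of this paper** We answer the question negatively for a wide range of margins. Suppose that $k$ seeds activate all $N$ nodes with margin $L$, and let $a+b<1$. We prove that one cannot efficiently find $N^ak$ seeds that activate $N^{1-b}$ nodes at the nominal thresholds. This holds for every constant $L$ if P $\ne$ NP, and for almost polynomial $L$ under the stronger assumptions in the abstract. The condition on $a+b$ is best possible, because $\lceil N^{1-b}\rceil$ arbitrary seeds always activate that many nodes. For constant margins, the result covers the robust IMP of [21] with any budgets, provided that relative threshold increases are bounded and arcs retain a fixed fraction of their weight.

The main obstacle is structural. With margin at least two, anything activated robustly by two seeds is activated nominally by one of them (Proposition 1). Hence a reduction cannot simulate a circuit gate by gate. We give two verifiers that tolerate this, one for constant margins and one for growing margins, and an amplification procedure that preserves the margin. We complement them with an algorithm of ratio $O(N^{1-2\beta}\log N)$ for margin $N^{\beta}$, $0<\beta\le1/2$. We do not prove hardness for any margin that is a fixed power of $N$.

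Section 2 defines the problem. Section 3 states the hardness results and gives the algorithm. Section 4 constructs the verifiers, Sect. 5 turns them into instances, and Sect. 6 concludes.

## 2 Problem formulation

An instance is a directed graph $G=(V,E)$ with $N$ nodes, rational weights $w_{uv}\ge0$ and rational thresholds $t_v>0$. An undirected edge stands for two opposite arcs. We write $w(A,v)=\sum_{u\in A}w_{uv}$. Logarithms are binary unless written $\ln$.

**Definition 1** Let $\lambda\ge1$. A set $A\subseteq V$ is *$\lambda$-closed* if $w(A,v)<\lambda t_v$ for all $v\notin A$. We denote by $\mathrm{cl}_\lambda(S)$ the smallest $\lambda$-closed superset of $S$. The set $S$ has *margin* $\lambda$ if $\mathrm{cl}_\lambda(S)=V$, and $\mathrm{OPT}_\lambda$ is the minimum size of such a set.

Thus $\mathrm{cl}_\lambda(S)$ is the set that the seeds $S$ eventually activate under thresholds $\lambda t$, and $|\mathrm{cl}_1(S)|$ is the nominal influence.

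In the model of [21], each threshold may increase by a fraction $\Delta_N$ and each weight may decrease by a fraction $\Delta_A$. The total changes are limited by budgets $B_N$ and $B_A$. The robust influence $\mathrm{RI}(S)$ is the smallest influence over these scenarios. If $\Delta_A<1$ and $L\ge(1+\Delta_N)/(1-\Delta_A)$, then for all budgets
$$|\mathrm{cl}_L(S)|\le \mathrm{RI}(S)\le|\mathrm{cl}_1(S)|.\tag{1}$$

**Definition 2** Let $a,b\ge0$. An *$(a,b)$-approximation with margin $L$* is an algorithm that, given an instance and an integer $k\ge \mathrm{OPT}_L$, returns a set $S$ with $|S|\le N^ak$ and $|\mathrm{cl}_1(S)|\ge N^{1-b}$.

The promise concerns the left side of (1), while the algorithm is evaluated on the right side. The case $b=0$ corresponds to the TSSP.

## 3 Properties of the problem with a margin

We first record the restriction that a margin places on a cascade.

**Proposition 1** *For every integer $L\ge1$ and all $S_1,\dots,S_L\subseteq V$,*
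$$\mathrm{cl}_L(S_1\cup\dots\cup S_L)\subseteq \mathrm{cl}_1(S_1)\cup\dots\cup\mathrm{cl}_1(S_L).$$

*Proof* A node $v$ outside the right-hand side receives weight less than $t_v$ from each of the $L$ sets. Their union is therefore $L$-closed. □

### 3.1 Hardness

Throughout, $\phi$ is a 3-CNF formula with $n$ clauses and at most $n$ variables. Repeating clauses lets us assume this, and also that $n$ is sufficiently large. An instance *$(L,\varepsilon)$-represents* $\phi$ if it is undirected, has unit weights and integer thresholds, and satisfies:

* **(Y)** if $\phi$ is satisfiable, then $\mathrm{OPT}_L\le N^\varepsilon$;
* **(N)** if $\phi$ is unsatisfiable, then $|\mathrm{cl}_1(S)|\le N^\varepsilon|S|$ for every $S\subseteq V$.

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and an integer $L\ge1$. An instance that $(L,\varepsilon)$-represents $\phi$ can be constructed in deterministic polynomial time.*

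**Theorem 2** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Given $\phi$ and an integer $L\ge n$, an instance with $N\ge L$ nodes that $(L,\varepsilon)$-represents $\phi$ can be constructed in deterministic time $L^{C\log^3n}$.*

The proofs are in Sects. 4 and 5. We derive the consequences first.

**Corollary 1** *Fix $a,b\ge0$ with $a+b<1$. There is no polynomial-time $(a,b)$-approximation with margin $L$ in any of the following cases:*

1. *$L$ is a constant, and P $\neq$ NP.*
2. *$L=2^{(\log N)^{1-\delta}}$ for a fixed $\delta\in(0,1)$, and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*
3. *$L=N^{1/(\log\log N)^4}$, and for some $\gamma>0$ 3-SAT has no deterministic algorithm with running time $O(2^{n^\gamma})$.*

*Proof* Let $\varepsilon=(1-a-b)/3$. Run the algorithm, within its time bound, on an instance representing $\phi$ with $k=\lfloor N^\varepsilon\rfloor$. If $\phi$ is satisfiable, the output has
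$$|\mathrm{cl}_1(S)|\ge N^{1-b}>N^{a+2\varepsilon}\ge N^\varepsilon|S|.$$
By (N), this is impossible otherwise. Case 1 follows from Theorem 1.

For the other cases we apply Theorem 2 with a margin $L'\ge L$, which is enough because (Y) for $L'$ implies (Y) for $L$. We have $\log L'\le\log N\le C\log^3n\,\log L'$. In case 2 take $\log L'=\lceil(\log n)^{4/\delta}\rceil$. Then $\log N\le(\log L')^{1+\delta}$, so $L\le L'$, and the total time is quasi-polynomial. In case 3 take $\log L'=\lceil n^{\gamma/2}\rceil$. Then $(\log\log N)^4\ge C\log^3n$, so again $L\le L'$, and the total time is $O(2^{n^\gamma})$. □

**Corollary 2** *Assume P $\neq$ NP and fix $a,b\ge0$ with $a+b<1$. For each objective below, no polynomial-time algorithm always finds at most $N^ak$ seeds whose value is at least $N^{-b}$ times the optimum for $k$ seeds:*

1. *the robust influence, for any fixed $\Delta_N\in[0,\infty)$ and $\Delta_A\in[0,1)$, and any budgets;*
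2. *the expected influence with arbitrary nonnegative weights and independent thresholds uniform on $[\eta,1]$, for any fixed $\eta\in(0,1)$.*

*Proof* By (1), an algorithm for the first objective is an $(a,b)$-approximation with a constant margin. For the second, let $L=\lceil1/\eta\rceil$ and divide the weights entering each node $v$ by $Lt_v$. For every realization of the thresholds, the active set then lies between the sets $\mathrm{cl}_L(S)$ and $\mathrm{cl}_1(S)$ of the original instance. Apply Corollary 1. □

In the second case the incoming weights need not sum to at most one. For $\eta=0$ the same objective is still submodular [20], since $A\mapsto\min\{1,w(A,v)\}$ is submodular. For such weights, the greedy guarantee therefore depends on thresholds arbitrarily close to zero.

### 3.2 An approximation algorithm

The next result shows that Corollary 1 cannot extend, for all $a+b<1$, to a margin $N^\beta$ with fixed $\beta>0$.

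**Theorem 3** *Given an instance and an integer $L\ge4$, one can find in polynomial time a set $S$ with $\mathrm{cl}_1(S)=V$ and*
$$|S|\le\left(1+\frac{7N\ln L}{L^2}\right)\mathrm{OPT}_L.$$

*Proof* Write $u\succeq v$ if $v\in\mathrm{cl}_1(\{u\})$. This is a preorder, and we call its maximal equivalence classes *top classes*. Activating one node in every top class activates $V$. We return the smaller of two sets with this property.

The first set contains one node of every top class. If $\mathrm{OPT}_L\le L$, Proposition 1 shows that the sets $\mathrm{cl}_1(\{u\})$, with $u$ in an optimal solution, cover $V$. That solution then meets every top class, so the first set has size at most $\mathrm{OPT}_L$.

For the second set, call a top class $C$ *forced* if $V\setminus C$ is $L$-closed. There are at most $\mathrm{OPT}_L$ forced classes. In every other top class choose $v_C$ with $w(V\setminus C,v_C)\ge Lt_{v_C}$. Put $a_{uC}=w_{uv_C}/t_{v_C}$ for $u\notin C$, and $a_{uC}=0$ for $u\in C$. Then $\sum_ua_{uC}\ge L$, and maximality of $C$ gives $a_{uC}<1$.

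For $X\subseteq V$ define the deficit $\delta_C=\max\{0,\,2-\sum_{u\in X}a_{uC}\}$. Adding $u\notin X$ lowers it by $\min\{\delta_C,a_{uC}\}\ge\delta_Ca_{uC}/2$. If $\delta_C>0$, then $\sum_{u\notin X}a_{uC}\ge L/2$. So, while the total deficit is positive, some node lowers it by at least a fraction $L/(4N)$.

Start from $X=\emptyset$. After at most $\lceil4N\ln L/L\rceil$ greedy steps, the total deficit is at most $2N/L$. Whenever $\delta_C\le1$, the set $X$ activates $v_C$. The second set consists of $X$, one node of each forced class, and one node of each class with $\delta_C>1$. If $\mathrm{OPT}_L>L$, then $N>L$, and this set has size at most $\mathrm{OPT}_L+7N\ln L/L$. The bound follows. □

## 4 Verifiers with leaky conjunctions

It is convenient to express the margin as a difference between two ways of evaluating one circuit.

**Definition 3** A *network* is a directed multigraph whose nodes are labeled OR or AND. Nodes without entering arcs are called *sources* and are labeled OR. The *size* is the number of nodes plus arcs. Starting from a seed set $S$, an OR node becomes active when one of its predecessors is active. An AND node becomes active

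* under the *exact rule*, when all its entering arcs come from active nodes;
* under the *$L$-leaky rule*, when at least a $1/L$ fraction of them do.

The final active sets are denoted by $\mathrm{ex}(S)$ and $\mathrm{lk}(S)$.

**Definition 4** Let $L,c$ be positive integers, and let $\ell>\max\{L,c\}$ be a power of two. An *$(L,\ell,c)$-verifier* for $\phi$ is an acyclic network of size at most $2^\ell$, with a set $U$ of sources called *inputs* and an *output* node $o$, such that:

* if $\phi$ is satisfiable, then $o\in\mathrm{ex}(P)$ for some $P\subseteq U$ with $|P|\le\ell$;
* if $\phi$ is unsatisfiable, then $o\notin\mathrm{lk}(Y)$ for all $Y\subseteq U$ with $|Y|<\ell^c$.

Sources outside $U$ play the role of the constant zero.

### 4.1 A list-recovery bound

We use the codes of Parvaresh and Vardy [22]. Let $q$ be a power of two, let $h\ge2$ and $s\ge1$ be integers, and let $\Lambda\in\mathbb F_q[Z]$ be irreducible of degree $e$. Such a polynomial can be found deterministically in time polynomial in $e$ and $\log q$ [24]. Identify the field $\mathbb E=\mathbb F_q[Z]/(\Lambda)$ with the polynomials of degree less than $e$. For $f\in\mathbb E$ and $u\in\mathbb F_q$, define
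$$f_i=f^{h^i}\bmod\Lambda,\qquad \Gamma_u(f)=(f_0(u),\dots,f_{s-1}(u))\in\mathbb F_q^s .$$
We apply $\Gamma_u$ componentwise to tuples in $\mathbb E^b$.

The following is a version for tuples of the expansion theorem of Guruswami et al. [13]. The proof counts roots of a determinant with multiplicity, as in Guruswami and Kopparty [12].

**Lemma 1** *Let $Y_u\subseteq(\mathbb F_q^s)^b$, $u\in\mathbb F_q$, have total size $g<h^s$. At most $g$ tuples $z\in\mathbb E^b$ satisfy $\Gamma_u(z)\in Y_u$ for more than $behs$ values of $u$.*

*Proof* Suppose that $\mathcal P$ is a set of $g+1$ such tuples. By Lagrange interpolation, the monomials in $b$ variables with all exponents at most $g$ span the functions $\mathcal P\to\mathbb E$. Choose $g+1$ of them whose evaluation matrix, with rows indexed by $\mathcal P$, is nonsingular.

Write each exponent in base $h$, and replace each power $f^{\sum_id_ih^i}$ by the polynomial $\prod_{i<s}f_i^{d_i}$. We obtain a matrix $W$ over $\mathbb F_q[Z]$ with entries of degree at most $behs$. It is nonsingular modulo $\Lambda$, so $\det W$ is nonzero and has degree at most $(g+1)behs$.

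Row $z$ of $W(u)$ depends only on $\Gamma_u(z)$. If $m_u$ tuples of $\mathcal P$ are mapped into $Y_u$, then $W(u)$ has corank at least $m_u-|Y_u|$, and $\det W$ vanishes at $u$ to at least that order. But
$$\sum_u(m_u-|Y_u|)\ge(g+1)(behs+1)-g>(g+1)behs,$$
a contradiction. □

### 4.2 Constant margins

We first build a circuit that is sound under the exact rule, and then protect it against leaks. The circuit searches a tree of partial assignments, which it stores in a hash table. Conjunctions over a family of hash functions are also used in the monotone circuits of Marx [19].

**Lemma 2** *Fix $s$, and let $h$ be the power of two with $n<h\le2n$. One can construct in polynomial time a monotone circuit that accepts some set of at most $h^4$ inputs if $\phi$ is satisfiable, and rejects every set of fewer than $h^s$ inputs otherwise.*

*Proof* Use the code with $q=h^3$ and $e=n+1$. The inputs are the elements of $\mathbb F_q\times\mathbb F_q^s$. For a binary string $p$ of length $i\le n$, put
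$$f_p=Z^i+\sum_{j\le i}p_jZ^{j-1},\qquad P(p)=\{(u,\Gamma_u(f_p)):u\in\mathbb F_q\}.$$
The polynomials $f_p$ are distinct. Given an input set $Y$, call $p$ *alive* if $P(p')\subseteq Y$ for every prefix $p'$ of $p$, including $p$ and the empty string. Since $ehs<q$, Lemma 1 shows that fewer than $h^s$ strings are alive when $|Y|<h^s$.

Represent a string by *literal wires*, one for each statement $p_j=0$ or $p_j=1$. By De Morgan's laws, a polynomial-time predicate of the string has a monotone circuit of polynomial size in these wires. In particular, the test
$$[P(p)\subseteq Y]=\bigwedge_u\bigvee_y\big([(u,y)\in Y]\wedge[\Gamma_u(f_p)=y]\big)\tag{2}$$
is computed by a monotone circuit of polynomial size in the inputs and the literal wires.

For each of the first $nh^{2s}$ primes $\nu$, we build *registers* $(i,a)$, with $0\le i\le n$ and $a\in\mathbb Z_\nu$. Each consists of a flag wire and the literal wires for a string of length $i$. The flag of $(0,0)$ tests whether the empty string is alive, and the other flags at level $0$ are zero.

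For a register $(i,a)$ with $i<n$ and a bit $\beta$, form a *candidate* by appending two literal wires. The wire for $p_{i+1}=\beta$ is the flag, and the other is zero. Take the conjunction of every wire of the candidate with its flag and with the result of test (2) on its literal wires. Register $(i+1,a')$ is the wire-by-wire disjunction of these filtered candidates over all $(a,\beta)$ with $2a+\beta\equiv a'\pmod\nu$.

The circuit for $\nu$ accepts if some register at level $n$ has its flag on and has, for every clause of $\phi$, the wire of some literal on. The whole circuit is the conjunction over $\nu$.

Suppose that $\phi$ has a satisfying assignment, padded to length $n$. Let $Y$ be the union of $P(p)$ over its prefixes, so that $|Y|\le(n+1)q\le h^4$. Read strings as binary integers. By induction and monotonicity, for each prefix $p$ of length $i$, the register $(i,p\bmod\nu)$ has its flag and all literal wires of $p$ on. Hence the circuit accepts.

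Suppose that $\phi$ is unsatisfiable and $|Y|<h^s$. The product of $|p-p'|$ over pairs of distinct alive strings of equal length is a positive integer below $2^{nh^{2s}}$. One of our primes $\nu$ does not divide it. For this $\nu$, we claim that register $(i,a)$ represents exactly the alive string of length $i$ congruent to $a$, if there is one, and has all wires off otherwise. This holds at level $0$. If it holds at level $i$, then precisely the alive extensions pass the filter, and no two are sent to the same register. So it holds at level $i+1$. At level $n$, no register satisfies $\phi$, and the circuit rejects. □

The next step replaces conjunctions by gates that need two of their $L+1$ inputs. Such gates are studied by Cohen et al. [9]. The idea of repeatedly discarding one of $L+1$ candidates comes from the hypotheses games of Kozachinskiy and Podolskii [17].

**Proposition 2** *For fixed $L$ and $c$, an $(L,\ell,c)$-verifier for $\phi$ with $\ell=n^{O(1)}$ can be constructed in polynomial time.*

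*Proof* Take the circuit of Lemma 2 with $s=4Lc+1$, and put $\ell=h^{4L}$. Assume that its AND gates have two predecessors. Order its nodes topologically, with the inputs first.

The verifier has a node $[J]$ for each nonempty set $J$ of at most $L$ circuit nodes. It is an input if $J$ consists of inputs. Otherwise, let $v$ be the last element of $J$.

* If $v$ is an OR gate, then $[J]$ is the OR of the nodes $[(J\setminus\{v\})\cup\{u\}]$ over the predecessors $u$ of $v$.
* If $v$ is the AND of $u$ and $u'$, let $J'=(J\setminus\{v\})\cup\{u,u'\}$. If $|J'|\le L$, then $[J]$ is an OR node with the single predecessor $[J']$. Otherwise, $[J]$ is the AND of the $L+1$ nodes $[J'\setminus\{z\}]$, $z\in J'$.

The sets that index the predecessors of $[J]$ contain only nodes before $v$, so the network is acyclic. It has polynomial size. Its output is the singleton of the circuit's output.

Suppose that the circuit accepts $P$ with $|P|\le h^4$. Seed the inputs $[J]$ with $J\subseteq P$, of which there are at most $\ell$. By induction, the exact rule activates $[J]$ whenever all nodes of $J$ are true on $P$.

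Conversely, seed fewer than $\ell^c$ inputs, and let $Y$ be the union of their index sets. Then $|Y|<L\ell^c\le h^s$. We claim that the leaky rule activates $[J]$ only if all nodes of $J$ are true on $Y$. The induction step is immediate for OR nodes. An AND node needs at least $(L+1)/L>1$ active predecessors, and any two of the sets $J'\setminus\{z\}$ cover $J'$. So all nodes of $J'$, and hence of $J$, are true. If $\phi$ is unsatisfiable, Lemma 2 shows that the output stays inactive. □

### 4.3 Growing margins

The preceding verifier has size exponential in $L$. For larger margins we instead halve a polynomial repeatedly, as in the sum-check protocol [18] and the folding step of Ben-Sasson et al. [3]. We fold with the maps $\Gamma_u$, which controls lists much longer than the number of foldings. These maps are linear for suitable parameters, as observed by Cheraghchi [7].

**Proposition 3** *Fix $c$. Given $\phi$ and an integer $L\ge n$, an $(L,\ell,c)$-verifier for $\phi$ with $\ell=L^{O(\log n)}$ can be constructed in time $L^{O(\log^3n)}$.*

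*Proof* Let $d=\lceil\log(3n^2)\rceil$ and $s=2dc$. Let $h$ be the least power of two above $2^{d+1}s^2L$, so $h=L^{O(1)}$. Put
$$q=h^2,\qquad e=2s,\qquad \ell=q^d,\qquad T=h^s=\ell^c .$$

*Folding.* Let $\Sigma=\mathbb F_q^s$, viewed as $\mathbb F_h^{2s}$. Identify $\Sigma^2$ with $\mathbb E$ through coefficient vectors. The map $f\mapsto f^h$ is $\mathbb F_h$-linear, so each $\Gamma_u:\Sigma^2\to\Sigma$ is a matrix over $\mathbb F_h$. It therefore also acts on vectors over any $\mathbb F_h$-algebra.

A *word of height $j$* is a vector $z$ of $2s$ polynomials in $\mathbb F_h[X]$ of degree less than $2^j$. For $j\ge1$ write $z=z^0+X^{2^{j-1}}z^1$, with $z^0,z^1$ of height $j-1$, and define
$$z^{[u]}=\Gamma_u(z^0,z^1).$$
On coefficients, this applies $\Gamma_u$ componentwise to a tuple in $\mathbb E^{2^{j-1}}$.

*The formula as an identity.* Label the variables by distinct elements of $\mathbb F_h$, and likewise the clauses. For $i=1,2,3$, interpolate polynomials $\mu_i,\beta_i$ of degree less than $n$. At the label of a clause, $\mu_i$ gives the label of its $i$-th variable, and $\beta_i$ gives the value in $\{0,1\}$ that satisfies its $i$-th literal. Let $\Omega$ be the monic polynomial of degree $n$ that vanishes at the clause labels. For a word $z$ of height $d$ with first two components $A,H$, define
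$$\Psi_z(X)=\prod_{i=1}^3\big(A(\mu_i(X))-\beta_i(X)\big)-H(X)\Omega(X).$$
Its degree is at most $3n2^d$. If $\Psi_z=0$, then in every clause $A$ gives some variable a satisfying value, so $\phi$ is satisfiable. Conversely, if $A$ has degree less than $n$ and interpolates a satisfying assignment, then $\Omega$ divides the product. The quotient has degree less than $3n^2\le 2^d$, so $\Psi_z=0$ for some $z$.

Let $\mathbb K$ be the extension of $\mathbb F_h$ with $T^{2s+2}$ elements, and let $\mathbb A$ be the product algebra $\mathbb K^4$. For $x\in\mathbb K$, put $\xi=\xi(x)=(x,\mu_1(x),\mu_2(x),\mu_3(x))\in\mathbb A$. The value $\Psi_z(x)$ is an explicit expression in $x$ and four entries of $z(\xi)\in\mathbb A^{2s}$. We say that $a\in\mathbb A^{2s}$ *passes at $x$* if this expression vanishes with $a$ in place of $z(\xi)$.

*The network.* Consider the complete $q$-ary tree of height $d$, in which the children of a vertex $\pi$ are $\pi u$, $u\in\mathbb F_q$. The inputs are the pairs $(\pi,y)$ with $\pi$ a leaf and $y\in\Sigma$. Note that they do not depend on $x$. For each $x\in\mathbb K$, each vertex $\pi$ and each $a\in\mathbb A^{2s}$, there is an OR node $[x,\pi,a]$.

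* If $\pi$ is a leaf, this node has the predecessor $(\pi,a)$ when $a\in\Sigma$, and none otherwise.
* If $\pi$ has height $j\ge1$, its predecessors are the nodes $[x,\pi,a^0,a^1]$ with $a^0,a^1\in\mathbb A^{2s}$ and $a^0+\xi^{2^{j-1}}a^1=a$. Each of these is the AND of the $q$ nodes $[x,\pi u,\Gamma_u(a^0,a^1)]$.

The node $[x]$ is the OR of $[x,\mathrm{root},a]$ over all $a$ that pass at $x$. The output is the AND of all nodes $[x]$. The size and construction time are $|\mathbb K|^{O(s)}=h^{O(s^3)}=L^{O(\log^3n)}$, and the size is below $2^\ell$.

*Satisfiable formulas.* Choose $z_{\mathrm{root}}$ with $\Psi_{z_{\mathrm{root}}}=0$, and put $z_{\pi u}=z_\pi^{[u]}$. Seed the $\ell$ inputs $(\pi,z_\pi)$, where $\pi$ is a leaf. By induction on height, the exact rule activates every $[x,\pi,z_\pi(\xi)]$. It then activates every $[x]$ and the output.

*Unsatisfiable formulas.* Let $Y$ be a set of fewer than $T$ inputs. For a leaf put $\mathcal L_\pi=\{y:(\pi,y)\in Y\}$. For a vertex of height $j\ge1$, let $\mathcal L_\pi$ consist of the words $z$ of height $j$ with $z^{[u]}\in\mathcal L_{\pi u}$ for at least $q/L$ values of $u$. Since
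$$q/L>2^ds^2h\ge2^{j-1}ehs,$$
Lemma 1 gives, inductively, $|\mathcal L_\pi|\le\sum_u|\mathcal L_{\pi u}|$. So the lists at each height have total size less than $T$.

A *selection* consists of an internal vertex $\pi$, distinct elements $u_0,\dots,u_{2s}\in\mathbb F_q$, and words $y_i\in\mathcal L_{\pi u_i}$. There are at most $dT^{2s+1}$ selections. A selection is *consistent* if some word $z$ has $z^{[u_i]}=y_i$ for all $i$.

If a selection is inconsistent, some coefficient of $(y_0,\dots,y_{2s})$ lies outside the image of the stacked matrix $\Phi=(\Gamma_{u_i})_i$. Hence there is a row vector $\psi$ over $\mathbb F_h$ such that $\psi\Phi=0$ and $\psi(y_0,\dots,y_{2s})$ is a nonzero polynomial, of degree less than $2^d$. Fix one such polynomial for each inconsistent selection. Call $x\in\mathbb K$ *bad* if it is a root of one of them, or of $\Psi_z$ for some $z\in\mathcal L_{\mathrm{root}}$. The number of bad elements is at most
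$$d2^dT^{2s+1}+3n2^dT<|\mathbb K|/L,$$
because $d2^dL\le T/2$ and $3n2^dL\le h^2\le T$.

Let $x$ not be bad. We claim that
$$[x,\pi,a]\in\mathrm{lk}(Y)\ \Longrightarrow\ a=z(\xi)\text{ for some }z\in\mathcal L_\pi.\tag{3}$$
This is clear for leaves. Otherwise, some predecessor $[x,\pi,a^0,a^1]$ is active. By induction, there are a set $Q\subseteq\mathbb F_q$ with $|Q|\ge q/L>2s$ and words $y_u\in\mathcal L_{\pi u}$ such that
$$\Gamma_u(a^0,a^1)=y_u(\xi)\qquad(u\in Q).\tag{4}$$
Every selection from these words is consistent. Indeed, for an inconsistent one, (4) would give $\psi(y_{u_0},\dots,y_{u_{2s}})(\xi)=\psi\Phi(a^0,a^1)=0$. The first coordinate of this equation would make $x$ bad.

Fix $Q_0\subset Q$ of size $2s$. The matrix $(\Gamma_u)_{u\in Q_0}$ is injective, since it includes the values at $2s$ points of a polynomial of degree less than $2s$. It thus has a left inverse over $\mathbb F_h$. For each $u\in Q\setminus Q_0$, consistency gives a word matching the selection on $Q_0\cup\{u\}$, and by injectivity all these words are the same word $z$. Hence $z^{[u]}=y_u$ for all $u\in Q$, so $z\in\mathcal L_\pi$. Applying the left inverse to (4) gives $(a^0,a^1)=(z^0(\xi),z^1(\xi))$. This proves (3).

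If $[x]$ were active, (3) would give $z\in\mathcal L_{\mathrm{root}}$ with $\Psi_z(x)=0$, and $x$ would be bad. So fewer than $|\mathbb K|/L$ nodes $[x]$ are active, and the output is inactive. □

## 5 From verifiers to influence maximization

A verifier can be much larger than its gap, and a single seed on its output defeats it. We remove both defects without losing any margin. The construction uses composition of monotone circuits, as in Alekhnovich et al. [1], together with replication and one-way gadgets, as in Chen [6]. The copies are arranged so that the size of the verifier contributes only one factor to the total size.

**Proposition 4** *For every $\varepsilon\in(0,1)$ there is an integer $c$ with the following property. From an $(L,\ell,c)$-verifier of size $\sigma$ for $\phi$, one can construct an instance with $N\ge\ell$ nodes that $(L,\varepsilon)$-represents $\phi$. The time is $(\sigma\ell)^{O(1)}$, with an exponent that depends only on $\varepsilon$.*

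Theorem 1 follows from Propositions 2 and 4, and Theorem 2 from Propositions 3 and 4. The rest of this section proves Proposition 4. Set
$$r=\lceil405/\varepsilon\rceil,\qquad c=r^2,\qquad\alpha=5/r,\qquad T=\ell^c .$$

### 5.1 The amplifier

We first reduce the number of inputs. Use the code of Sect. 4.1 with $h=\ell^r$, $q=\ell^{r+3}$, $s=r$, and the least $e\ge1$ with $q^e\ge\sigma$. Then $e\le\ell$ and $h^s=T$.

Give the inputs $v$ of the verifier distinct labels $f_v\in\mathbb E$. Introduce $M=q^{r+1}$ new inputs $(u,y)\in\mathbb F_q\times\mathbb F_q^r$, and make each old input $v$ the AND of the $q$ nodes $(u,\Gamma_u(f_v))$. Since $q/L\ge\ell^2h>ehs$, Lemma 1 shows that fewer than $T$ new inputs activate fewer than $T$ old inputs under the leaky rule. If $\phi$ is satisfiable, some set $P$ of at most $\ell q$ new inputs activates the output under the exact rule. We have
$$\ell q\le T^\alpha,\qquad T\le M\le T^{1+\alpha}.$$

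An *amplifier* consists of $T$ copies of this network that share the $M$ inputs and are otherwise disjoint. It has $T$ outputs, and its size $\sigma_1$ is $(\sigma\ell)^{O(1)}$. If $\phi$ is satisfiable, then $P$ activates all outputs under the exact rule.

**Lemma 3** *Let $\phi$ be unsatisfiable. If an amplifier has $i$ active inputs and $j$ seeds among its other nodes, then the leaky rule activates at most $i+j$ outputs.*

*Proof* This is trivial if $i\ge T$. If $i<T$, a copy without seeds has an inactive output. □

### 5.2 Composition

Let $m$ be the least positive even integer with $T^{\alpha m}\ge\sigma_1$. Put $R=T^m$ and $\rho=R^\alpha=\ell^{5rm}$. Then $R=(\sigma\ell)^{O(1)}$, $\rho>100$, and
$$\sigma_1,\ L,\ m+1,\ (\ell q)^m\le\rho,\qquad M^m\le R\rho .$$

Write $[T]=\{1,\dots,T\}$, and for $0\le j\le m$ take a set of nodes $W_j=[T]^j\times[M]^{m-j}$. For $j\ge1$ and each choice of all coordinates except the $j$-th, place an amplifier in *layer $j$*. Its inputs are the $M$ nodes of $W_{j-1}$ with these coordinates, and its outputs are the $T$ such nodes of $W_j$. The result is an acyclic network $H_0$ with at most $mM^{m-1}\sigma_1\le R\rho^3$ nodes.

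**Lemma 4** *If $\phi$ is satisfiable, then some set of at most $\rho$ seeds activates all of $W_m$ under the exact rule. Otherwise, every seed set $S$ in $H_0$ satisfies*
$$|\mathrm{lk}(S)\cap W_m|\le|S|,\qquad|\mathrm{lk}(S)|\le\rho^2|S|.$$

*Proof* In the first case, the seeds $P^m\subseteq W_0$ successively activate the sets $[T]^j\times P^{m-j}$.

In the second case, let $a_j=|\mathrm{lk}(S)\cap W_j|$, and let $b_j$ count the seeds among the non-input nodes of layer $j$. Then $a_0+\sum_jb_j=|S|$. Summing Lemma 3 over a layer gives $a_j\le a_{j-1}+b_j\le|S|$. An amplifier with no active input and no seed is entirely inactive, so at most $a_{j-1}+b_j$ amplifiers of layer $j$ contain an active node. Hence $|\mathrm{lk}(S)|\le m\sigma_1|S|\le\rho^2|S|$. □

### 5.3 Feedback

We now let $W_m$ activate the whole network. For every square $R$ there is an explicit $8$-regular multigraph on $R$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. This is the Margulis–Gabber–Galil graph; see [15, Sect. 8]. Since $(8/(5\sqrt2))^{17}>8$, a suitable power of it is a regular multigraph on $W_m$ of degree at most $\rho^{69}$, whose normalized nontrivial eigenvalues have absolute value at most $\rho^{-4}$.

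For each $x\in W_m$ add a *feedback node*, which is the AND of the neighbors of $x$, counted with multiplicity. Give every source of $H_0$ one entering arc from a feedback node, using each feedback node at most $\rho^3$ times. Call the resulting network $H$. It has at most $2R\rho^3$ nodes.

**Lemma 5** *If $\phi$ is satisfiable, then some set of at most $\rho$ seeds activates all of $H$ under the exact rule. Otherwise, $|\mathrm{lk}(S)|\le\rho^{10}|S|$ for every seed set $S$ in $H$.*

*Proof* The seeds of Lemma 4 activate $W_m$, then all feedback nodes, and then all sources of $H_0$. Since $H_0$ is acyclic, all its nodes follow.

Let $\phi$ be unsatisfiable. If $|S|>R/\rho^6$, the bound follows from the number of nodes of $H$. Otherwise, run the leaky process in rounds. We show by induction that at most $2|S|$ feedback nodes are active.

Suppose this holds after some round. The active nodes of $H_0$ lie in the closure, within $H_0$, of the seeds and of the sources attached to active feedback nodes. These number at most $3\rho^3|S|$. By Lemma 4, the active part $X$ of $W_m$ satisfies
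$$|X|\le3\rho^3|S|\le R/(2L).$$
Let $p_x$ be the fraction of neighbors of $x$ that lie in $X$. The eigenvalue bound gives
$$\sum_{x\in W_m}(p_x-|X|/R)^2\le\rho^{-8}|X|.$$
Each $x$ with $p_x\ge1/L$ contributes at least $1/(4L^2)$. So there are at most $4L^2\rho^{-8}|X|\le|S|$ such $x$. Every feedback node active after the next round is a seed or corresponds to such an $x$, which completes the induction.

Lemma 4 now gives $|\mathrm{lk}(S)|\le2|S|+3\rho^5|S|\le\rho^{10}|S|$. □

### 5.4 The undirected instance

Replace each node $v$ of $H$ by a *gadget* with the following parts:

* a set $I_v$ of $L$ nodes, whose threshold is $1$ if $v$ is an OR node and the indegree $d_v$ if $v$ is an AND node;
* a set $C_v$ of $L(L+1)$ nodes with threshold $1$;
* for each arc $f$ leaving $v$, a set $O_f$ of $L$ nodes with threshold $L+1$.

Join $I_v$ completely to $C_v$. For each arc $f=(v,v')$, join $O_f$ completely to $C_v$ and to $I_{v'}$. All edges are undirected and have weight one.

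Outdegrees in $H$ are at most $2\rho^{69}$, so a gadget has at most $\rho^{71}$ nodes. Hence $\ell\le R\le N\le2R\rho^{74}\le R^2$, and the construction takes the stated time. Moreover, $\rho^{81}\le N^{81\alpha}\le N^\varepsilon$.

To prove (Y), multiply all thresholds by $L$. If all of $I_v$ is active, then so is $C_v$, and then every $O_f$ with $f$ leaving $v$. One active set $O_f$ activates $I_{v'}$ when $v'$ is an OR node, and all $d_{v'}$ of them do so when $v'$ is an AND node. So every activation of the exact rule is reproduced. By Lemma 5, $\mathrm{OPT}_L\le L\rho\le N^\varepsilon$.

To prove (N), let $S\subseteq V$. Let $S'$ be the set of nodes of $H$ whose gadgets meet $S$, and let $A$ be the union of the gadgets of $\mathrm{lk}(S')$. Consider the gadget of a node $v\notin\mathrm{lk}(S')$.

* A node of $C_v$ has no neighbor in $A$.
* A node of $O_f$ has at most $L$ neighbors in $A$.
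* A node of $I_v$ has $L$ neighbors in $A$ for each arc from $\mathrm{lk}(S')$ to $v$. There is no such arc if $v$ is an OR node, and there are fewer than $d_v/L$ if $v$ is an AND node.

Thus $A$ is $1$-closed and contains $S$. By Lemma 5,
$$|\mathrm{cl}_1(S)|\le|A|\le\rho^{71}\rho^{10}|S'|\le N^\varepsilon|S|.$$
This completes the proof of Proposition 4, and of Theorems 1 and 2. □

## 6 Conclusions

The difficulty of deterministic influence maximization persists when the best solution is far from any critical threshold. Unless P = NP, no constant margin permits a polynomial improvement over the trivial trade-off between seeds and influence. Under stronger standard assumptions, the same holds for almost polynomial margins. A margin $N^\beta$ does permit an improvement, and a margin of order $\sqrt{N\log N}$ gives a constant ratio for the TSSP. It remains open to determine the best ratio for margin $N^\beta$ with $0<\beta<1/2$, and to prove hardness for growing margins from P $\ne$ NP alone.
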